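\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Independent Natural Policy Gradient Converges from Samples in Every Markov Potential Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent Natural Policy Gradient is known to converge in Markov Potential Games when the agents know their advantages exactly, the fixed points are isolated and the stepsize is small. We determine when it converges with advantages estimated from sampled episodes. Suppose that in round $t$ each agent uses $B_t$ episodes of her own and a stepsize $\eta_t\le(1-\gamma)^2/(1+\sqrt n)$, and that both schedules are monotone. We prove that the last iterate converges almost surely to a Nash policy in every Markov Potential Game if and only if $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2/B_t<\infty$. The game may be arbitrarily degenerate, and the bound on the stepsize is optimal up to a universal constant. Under a stronger summability condition we also prove convergence when all agents learn from one shared on-policy episode per round, with no added exploration. Both results come with an almost sure last-iterate rate.
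\end{abstract}

\section{Introduction}

When several agents learn in one environment, each of them faces a decision problem that changes as the others adapt. Markov Potential Games (MPGs) \cite{LOPP} are a class in which such learning can still be analyzed, because a single function records the gain of every unilateral deviation. A basic algorithm for this class is Independent Natural Policy Gradient (INPG), in which every agent runs multiplicative weights on her own advantages at every state.

Fox, McAleer, Overman and Panageas \cite{FMOP} showed that the last iterate of INPG converges to a Nash policy when
\[
\eta<\frac{(1-\gamma)^3}{27n^2A_{\max}^2M}.
\]
Here $n$ is the number of agents, $\gamma$ the discount factor, $A_{\max}$ the largest number of actions and $M$ a distribution mismatch coefficient. Their proof assumes exact advantages and isolated fixed points. Their experiments use mini-batch estimates, and they leave the analysis of estimated advantages open.

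Later analyses of INPG also use exact advantages. With isolated fixed points, Zhang et al.\ \cite{ZMDSL} allow stepsizes of order $(1-\gamma)^2/(n\phi_{\max})$. Alatur, Barakat and He \cite{ABH}, building on \cite{CCC}, reach $(1-\gamma)^2/(\sqrt n\,\phi_{\max})$. The size $\phi_{\max}$ of the stage potential can itself be of order $n$, for instance when each reward depends only on the agent's own action. Sun et al.\ \cite{SLZKS} obtain faster rates under a suboptimality gap. For deterministic entropic mirror descent, which covers games with one state, isolation can be replaced by a \L ojasiewicz inequality; see Chen, Fan and So \cite{CFS} and the references there.

Less is known about whether the policies converge when the agents only see samples. The sample-based results for MPGs in \cite{LOPP,DWZJ,MWPS,Ete} concern other algorithms, and they control the Nash gap or the distance to a set of equilibria. Among them, Etesami \cite{Ete} proves a finite-time last-iterate bound on the gap in a fully online model, which is incomparable with our results. For games with one state, H\'eliou, Cohen and Mertikopoulos \cite{HCM} prove almost sure convergence of exponential weights in \emph{generic} potential games, with forced exploration in the bandit case. For stochastic gradient descent on analytic functions with steps $t^{-b}$, the \L ojasiewicz arguments of Tadi\'c \cite{Tad} and of Dereich and Kassing \cite{DK} require $b>3/4$ and $b>2/3$, respectively.

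\paragraph{Our results.}
The following statement combines Theorem~\ref{thm:main} and Proposition~\ref{prop:necessary}.

\begin{theorem}[Informal]
Let the stepsizes $\eta_t\le(1-\gamma)^2/(1+\sqrt n)$ be nonincreasing, and let each agent estimate her advantages from $B_t$ episodes of her own, with $B_t$ nondecreasing. Then INPG converges almost surely to a Nash policy in every MPG if and only if
\[
\sum_t\eta_t=\infty\qquad\text{and}\qquad\sum_t\frac{\eta_t^2}{B_t}<\infty .
\]
\end{theorem}

For $B_t=1$ these are exactly the Robbins--Monro conditions. For a constant stepsize they reduce to $\sum_t1/B_t<\infty$. For exact advantages ($B_t=\infty$) we recover the theorem of \cite{FMOP} without isolation, and with a larger stepsize that does not involve $A_{\max}$, $M$ or $\phi_{\max}$.

We also treat agents who share their episodes and use importance weights. There we need $\sum_t\eta_t^{3/2}B_t^{-1/2}<\infty$, so one episode per round suffices when $\eta_t\propto t^{-b}$ with $2/3<b\le1$. We do not claim that this second condition is necessary.

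\begin{remark}[The stepsize has the optimal order]
For $n\ge2$ and every $\eta\ge7(1-\gamma)^2/\sqrt{n-1}$, exact INPG has a periodic orbit in some MPG (Proposition~\ref{prop:cycle}).
\end{remark}

\paragraph{Technical Overview.}
The proof has three steps. The first shows that an exact update increases the potential. We cut trajectories at their returns to a state, which reduces the claim to a one-shot calculation involving only the individual rewards.

The second step bounds the effect of noise. For a general objective, noise costs the trace of the Hessian against the noise covariance, and this cost is behind the exponent $2/3$. If different agents have uncorrelated errors, only the diagonal blocks of the Hessian enter, and in an MPG these blocks are as small as the gradient. (For one state, the vanishing of these blocks underlies the stability analysis of \cite{KPT}.) As a result, a slightly corrected potential is a submartingale whose variance is a vanishing multiple of its drift.

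The third step shows that such a process can spend little drift near any given level. This is related to the treatment of undershoots in \cite{DK}, but our estimate loses no logarithmic factor, which is what yields the exact condition. We combine it with the \L ojasiewicz inequality in square-root coordinates, the parametrization used in \cite{CFS}.

\section{Preliminaries}

\paragraph{Markov Decision Process.}
There are $n$ agents, a finite state space $\mathcal S$, finite action sets $\mathcal A_i$ with product $\mathcal A$, rewards $r_i:\mathcal S\times\mathcal A\to[0,1]$, a transition kernel $P$ and a discount factor $\gamma\in[0,1)$. We write $H=1/(1-\gamma)$.

\paragraph{Policies and Value Functions.}
The set of joint stationary policies is $\Pi=\prod_{i,s}\Delta(\mathcal A_i)$, and $P_\pi$ is the state transition matrix of $\pi\in\Pi$. The discounted value, $Q$-function and advantage of agent $i$ are $V_i^\pi(s)$, $Q_i^\pi(s,\ba)$ and $A_i^\pi(s,\ba)=Q_i^\pi(s,\ba)-V_i^\pi(s)$. Averaging over $\ba_{-i}\sim\pi_{-i}(\cdot|s)$ gives $\bar Q_i^\pi(s,a)\in[0,H]$ and $\bar A_i^\pi(s,a)$. All of these are rational functions of $\pi$ with no pole near $\Pi$. For any reward function, the performance difference lemma \cite{KL} states that
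\begin{equation}\label{eq:pdl}
V^{\pi'}-V^\pi=(I-\gamma P_{\pi'})^{-1}\Big(\E_{\ba\sim\pi'(\cdot|s)}A^\pi(s,\ba)\Big)_{s\in\mathcal S}.
\end{equation}

\begin{definition}[Equilibrium Policy]
The \emph{Nash gap} of $\pi$ is the maximum of $V_i^{(\pi_i',\pi_{-i})}(s)-V_i^\pi(s)$ over $i$, $s$ and $\pi_i'$. A policy with Nash gap zero is an \emph{equilibrium policy}.
\end{definition}

The Nash gap is Lipschitz on $\Pi$. By \eqref{eq:pdl}, it vanishes if $\bar A_i^\pi(s,a)\le0$ for all $i,s,a$.

\begin{definition}[Markov Potential Game \cite{LOPP,FMOP}]
The game is an MPG if there are vectors $\Phi^\pi\in\mathbb R^{\mathcal S}$, $\pi\in\Pi$, such that for each agent $i$ the difference $\Phi^\pi-V_i^\pi$ does not depend on $\pi_i$.
\end{definition}

Put $\Phi(\pi)=\sum_s\Phi^\pi(s)$ and $d^\pi=\one^\top(I-\gamma P_\pi)^{-1}$, so that $d^\pi(s)\ge1$. If $\pi'$ and $\pi$ differ only for agent $i$, then \eqref{eq:pdl} gives
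\begin{equation}\label{eq:unilateral}
\Phi(\pi')-\Phi(\pi)=\sum_{s,a}d^{\pi'}(s)\,\pi_i'(a|s)\,\bar A_i^\pi(s,a).
\end{equation}
Changing the agents one at a time shows that each $\Phi^\pi(s)$ is also rational with no pole near $\Pi$. By \eqref{eq:unilateral}, the derivative of $\Phi$ in a direction $\xi$ parallel to $\Pi$ is
\begin{equation}\label{eq:derivative}
D\Phi(\pi)[\xi]=\sum_{i,s,a}d^\pi(s)\,\bar A_i^\pi(s,a)\,\xi_{i,s,a}.
\end{equation}
We measure stationarity by
\[
G(\pi)=\sum_sG(\pi,s),\qquad G(\pi,s)=\sum_{i,a}\pi_i(a|s)\,\bar A_i^\pi(s,a)^2 .
\]

\subsection{Natural Policy Gradient}

\paragraph{Exact updates.}
For an array $u=(u_{i,s,a})$, let $T(\pi,u)$ be the policy whose probabilities at each $(i,s)$ are proportional to $\pi_i(a|s)e^{u_{i,s,a}}$. Under the softmax parametrization, one step of INPG with stepsize $\eta$ maps $\pi$ to $T(\pi,\eta H\bar A^\pi)=T(\pi,\eta H\bar Q^\pi)$ \cite{AKLM,FMOP}.

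\paragraph{Sampled updates.}
Start from any $\pi^{(0)}$ with full support. Let $\E_t$ and $\Var_t$ be conditional on the history before round $t$. In round $t$ the agents draw $B_t$ conditionally i.i.d.\ arrays $Z=(Z_{i,s,a})$, form their average $\hat Q^{(t)}$, and set
\begin{equation}\label{eq:inpg}\tag{INPG}
\pi^{(t+1)}=T\big(\pi^{(t)},\eta_tH\hat Q^{(t)}\big).
\end{equation}
The sequences $\eta_t$ and $B_t$ are deterministic. We allow $B_t=\infty$, meaning that $\hat Q^{(t)}=\bar Q^{\pi^{(t)}}$.

\begin{definition}[Estimators]
The estimator is \emph{admissible} if, for some constant $K$ and all $t,i,s,a$,
\[
\E_tZ_{i,s,a}=\bar Q_i^{\pi^{(t)}}(s,a)\qquad\text{and}\qquad-\frac{K}{\pi_i^{(t)}(a|s)}\le Z_{i,s,a}\le K .
\]
It is \emph{decoupled} if, in addition, $|Z_{i,s,a}|\le K$ and entries of $Z$ that belong to different agents are conditionally uncorrelated.
\end{definition}

\begin{example}[\textbf{Learning from Episodes}]\label{ex:episodes}
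An episode starts at $s_0\sim\mu$, where $\mu$ is known and has full support. It ends at an independent time $\ell$ with $\Pr(\ell=k)=(1-\gamma)\gamma^k$. Agent $i$ records $s_0$, her first action $a_{i,0}$ and $Y_i=Hr_i(s_\ell,\ba_\ell)\in[0,H]$. If all other actions follow $\pi$, then $\E[Y_i\mid s_0,a_{i,0}]=\bar Q_i^\pi(s_0,a_{i,0})$.

\emph{Separate episodes.} A sample consists of $n$ independent episodes. In the $i$-th, agent $i$ draws her first action uniformly, and she sets
\[
Z_{i,s,a}=\one\{s_0=s,\ a_{i,0}=a\}\,\frac{|\mathcal A_i|\,Y_i}{\mu(s)} .
\]
This estimator is decoupled.

\emph{Shared episodes.} A sample is one episode in which everybody follows $\pi$, and
\[
Z_{i,s,a}=H-\one\{s_0=s,\ a_{i,0}=a\}\,\frac{H-Y_i}{\mu(s)\,\pi_i(a|s)} .
\]
This estimator is admissible. With one state and $\gamma=0$, the algorithm is the loss-based form of EXP3 \cite{ACFS} without forced exploration.
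\end{example}

\section{Convergence results}

Our main theorem is the following.

\begin{theorem}\label{thm:main}
Consider any MPG. Let $(B_t)$ be nondecreasing, and let $(\eta_t)$ be nonincreasing with
\[
0<\eta_t\le\frac{(1-\gamma)^2}{1+\sqrt n}\qquad\text{and}\qquad\Gamma_t:=1+\sum_{k<t}\eta_k\to\infty .
\]
Assume one of the following:
\begin{enumerate}[label=(\alph*)]
\item the estimator is decoupled and $R_t:=\sum_{k\ge t}\eta_k^2/B_k$ is finite;
\item the estimator is admissible and $R_t:=\sum_{k\ge t}\eta_k^{3/2}B_k^{-1/2}$ is finite.
\end{enumerate}
Then \eqref{eq:inpg} converges almost surely to a (random) equilibrium policy $\pi^{(\infty)}$. Moreover, there is $c>0$, depending only on the game, such that for every $\omega\in(0,1/2)$, almost surely,
\begin{equation}\label{eq:rate}
\|\pi^{(t)}-\pi^{(\infty)}\|=O\big(\Gamma_t^{-c}+R_t^{\,\omega}\big).
\end{equation}
The Nash gap of $\pi^{(t)}$ obeys the same bound. The implied constants are random.
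\end{theorem}

We begin with the exact update. To apply \eqref{eq:pdl} to the potential we need an auxiliary fact, for which we claim no novelty.

\begin{lemma}\label{lem:stage}
There is a reward $\phi:\mathcal S\times\mathcal A\to\mathbb R$ whose value function is $\Phi^\pi$.
\end{lemma}

\begin{proof}
Let $\phi^\pi=(I-\gamma P_\pi)\Phi^\pi$, and let $r_i^\pi$ be the vector of expected one-step rewards of agent $i$. Then
\[
\phi^\pi=r_i^\pi+(I-\gamma P_\pi)(\Phi^\pi-V_i^\pi).
\]
For fixed $\pi_{-i}$, the entry $\phi^\pi(s)$ therefore depends on $\pi_i$ only through $\pi_i(\cdot|s)$, and it does so affinely. This holds for every $i$. Hence $\phi^\pi(s)$ is a multi-affine function of $(\pi_i(\cdot|s))_i$ alone, that is, $\phi^\pi(s)=\E_{\ba\sim\pi(\cdot|s)}\phi(s,\ba)$ for some $\phi$.
\end{proof}

\begin{lemma}[An exact step increases $\Phi$]\label{lem:ascent}
If $0<\eta\le(1-\gamma)^2/(1+\sqrt n)$ and $y=T(\pi,\eta H\bar A^\pi)$, then $\Phi(y)\ge\Phi(\pi)+\frac\eta2G(\pi)$.
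\end{lemma}

\begin{proof}
Fix a state $s$ and put $u_i=\eta H\bar A_i^\pi(s,\cdot)$. The oscillation of $u_i$ is at most
\[
\lambda:=\eta H^2\le\frac1{1+\sqrt n}\le\log\Big(1+\frac1{\sqrt n}\Big).
\]
For $\tau\in[0,1]$, let $\pi^\tau$ agree with $\pi$ away from $s$, with $\pi_i^\tau(\cdot|s)\propto\pi_i(\cdot|s)e^{\tau u_i}$. Write $\E^\tau$ and $\Var^\tau$ for moments under $\ba\sim\pi^\tau(\cdot|s)$, and let $S=\sum_i(u_i-\E^\tau u_i)$. Then $\frac{d}{d\tau}\E^\tau X=\E^\tau[XS]$ for every fixed $X:\mathcal A\to\mathbb R$. Since $\pi_i^\tau\le e^{\lambda\tau}\pi_i$,
\begin{equation}\label{eq:score}
\E^\tau S^2=\sum_i\Var^\tau u_i\le e^{\lambda\tau}(\eta H)^2G(\pi,s).
\end{equation}

Start at $s$, play $\ba$, and follow $\pi$ until the first return to $s$, at a time $\ell\in\{1,2,\dots,\infty\}$. Let $\kappa(\ba)=1-\E\gamma^\ell\in[1-\gamma,1]$. Let $W_i(\ba)\in[0,H\kappa(\ba)]$ be the expected discounted reward of agent $i$ before time $\ell$. Neither quantity depends on the policy at $s$. With $v_i(\tau)=V_i^{\pi^\tau}(s)\in[0,H]$, we have
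\begin{equation}\label{eq:renewal}
A_i^\tau:=A_i^{\pi^\tau}(s,\cdot)=W_i-\kappa\,v_i(\tau),\qquad\text{so}\qquad|A_i^\tau|\le H\kappa .
\end{equation}
Differentiating $\E^\tau A_i^\tau=0$ gives $v_i'=\E^\tau[A_i^\tau S]/\E^\tau\kappa$. If only agent $i$ moves, the same calculation gives the derivative $\E^\tau[A_i^\tau u_i]/\E^\tau\kappa$. By the potential property and the chain rule, $f(\tau)=\Phi^{\pi^\tau}(s)$ thus satisfies
\[
f'(\tau)=\frac{J(\tau)}{\E^\tau\kappa},\qquad J(\tau):=\sum_i\E^\tau[A_i^\tau u_i],\qquad J(0)=\eta H\,G(\pi,s).
\]
Let $c_i=\E^\tau[\kappa u_i]/\E^\tau\kappa$. Then
\[
J'(\tau)=\sum_i\Big(\E^\tau[A_i^\tau u_iS]-v_i'\,\E^\tau[\kappa u_i]\Big)=\sum_i\E^\tau\big[A_i^\tau S\,(u_i-c_i)\big].
\]
The number $c_i$ minimizes $z\mapsto\E^\tau[\kappa(u_i-z)^2]$. As $\kappa\le1$, the minimum is at most $\Var^\tau u_i$. By \eqref{eq:renewal} and two applications of Cauchy--Schwarz,
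\[
|J'(\tau)|\le H\sqrt{\E^\tau S^2}\,\sum_i\sqrt{\Var^\tau u_i}\le H\sqrt n\;\E^\tau S^2 .
\]
Integrating \eqref{eq:score}, and using $e^{\lambda\tau}-1\le\tau(e^\lambda-1)\le\tau/\sqrt n$, we obtain
\[
J(\tau)\ge J(0)\big(1-\sqrt n\,(e^{\lambda\tau}-1)\big)\ge(1-\tau)J(0).
\]
Hence $f(1)-f(0)\ge J(0)/2$.

The identity in \eqref{eq:renewal} also holds for the reward $\phi$ of Lemma~\ref{lem:stage}, with $f$ in place of $v_i$. Subtracting its instances at $\tau=0$ and $\tau=1$ and applying $\E^1$ gives
\[
\E_{\ba\sim y(\cdot|s)}A_\phi^\pi(s,\ba)=\big(f(1)-f(0)\big)\,\E^1\kappa\ge\frac\eta2\,G(\pi,s).
\]
This holds at every state. Now apply \eqref{eq:pdl} to $\phi$ and use $d^y\ge1$.
\end{proof}

We turn to the sampled dynamics and assume the hypotheses of Theorem~\ref{thm:main}. From now on, $C$ denotes deterministic constants that do not depend on $t$ and may change from line to line. Let $y^{(t)}$ be the exact update of $\pi^{(t)}$, and write
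\[
\Delta_t=\pi^{(t+1)}-y^{(t)},\qquad g_t=\sqrt{G(\pi^{(t)})},\qquad\nu_t=\eta_t^2/B_t,
\]
\[
\eps_t=2^{-t}+\begin{cases}\eta_t/B_t&\text{in case (a)},\\ \sqrt{\eta_t/B_t}&\text{in case (b)}.\end{cases}
\]
In both cases $\eps_t\in(0,2]$ is nonincreasing, $\nu_t\le\eta_t\eps_t$ and $\sum_t\eta_t\eps_t<\infty$. In particular $\eps_t\Gamma_t\le C$, so $\eps_t\to0$. The next two statements are proved in the appendix. The first is routine, and the second is where decoupling is used.

\begin{lemma}[Size of one step]\label{lem:step}
For every admissible estimator:
\begin{enumerate}[label=(\roman*)]
\item $\|y^{(t)}-\pi^{(t)}\|\le C\eta_tg_t$ and $G(y^{(t)})\le Cg_t^2$.
\item $\norm{\E_t\Delta_t}\le C\nu_t$, $\ \E_t\sum_{i,s,a}(\Delta_t)_{i,s,a}^2/y_i^{(t)}(a|s)\le C\nu_t$ and $\E_t\norm{\Delta_t}^4\le C\nu_t^2$.
\item For each $(i,s,a)$ there are martingale differences $m_t\le C$ and variables $e_t\ge0$ with $\E_te_t\le C(\eta_tg_t^2+\nu_t)$ such that
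\[
\log\pi_i^{(t+1)}(a|s)-\log\pi_i^{(t)}(a|s)\ge\eta_tH\bar A_i^{\pi^{(t)}}(s,a)+m_t-e_t .
\]
\end{enumerate}
\end{lemma}

\begin{proposition}[Drift dominates variance]\label{prop:drift}
There are an adapted process $h_t$ with $|h_t-\Phi(\pi^{(t)})|\le g_t^2$, a deterministic summable sequence $\delta_t\ge0$ and a constant $L\ge1$ such that $b_t:=\E_th_{t+1}-h_t+\eps_t\delta_t$ satisfies
\[
b_t\ge\tfrac18\eta_tg_t^2\qquad\text{and}\qquad\Var_th_{t+1}\le L\eps_tb_t .
\]
\end{proposition}

Since $h_t$ is bounded, telescoping gives
\begin{equation}\label{eq:energy}
\E\sum_t\eta_tg_t^2\le8\,\E\sum_tb_t<\infty .
\end{equation}
For the policies to converge we need the same bound with $g_t$ in place of $g_t^2$. We first show that $g_t$ can be small only near finitely many levels of the potential, and then that little drift is spent near any one level.

\begin{lemma}[\L ojasiewicz inequality]\label{lem:loj}
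There are a finite set $\mathcal V\subset\mathbb R$ and $q\in(1,2]$, depending only on the game, such that $\dist(\Phi(\pi),\mathcal V)\le C\,G(\pi)^{q/2}$ for all $\pi\in\Pi$.
\end{lemma}

\begin{proof}
Write $\pi_i(a|s)=z_{i,s,a}^2$, where $z$ ranges over a product of unit spheres. On this compact analytic manifold, $f(z)=\Phi(\pi)$ is analytic, and \eqref{eq:derivative} gives $\norm{\nabla f(z)}\le C\sqrt{G(\pi)}$. By the \L ojasiewicz gradient inequality \cite{Loj}, every point $z_0$ has a neighborhood on which $|f(z)-f(z_0)|\le C\norm{\nabla f(z)}^{q}$ for some $C$ and some $q\in(1,2]$. Take a finite subcover, let $\mathcal V$ consist of the values at its centers, and use the smallest exponent.
\end{proof}

Fix $t_0$ with $2L\eps_{t_0}\le1$. Call a deterministic nonincreasing sequence $(\rho_t)_{t\ge t_0}$ a \emph{scale} if $2L\eps_t\le\rho_t\le1$ for all $t\ge t_0$.

\begin{lemma}[Drift spent near a level]\label{lem:occupation}
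For every $p>1$, every $v\in\mathbb R$ and every scale,
\[
\E\sum_{t\ge t_0}\min\Big\{1,\frac{b_t}{\rho_t}\Big\}\,\one\{|h_t-v|\le\rho_t^p\}\le24\Big(1+\frac p{p-1}+\sum_t\delta_t\Big).
\]
\end{lemma}

\begin{proof}
Let $\psi(x)=x_+/(1+x_+)$, which is nondecreasing and $1$-Lipschitz, and let
\[
U(h,\rho)=\psi\Big(\frac{h-v+\rho^p}{\rho}\Big)\in[0,1].
\]
Where the argument of $\psi$ is positive, its derivative in $\rho$ equals $(v-h)\rho^{-2}+(p-1)\rho^{p-2}\le p\rho^{p-2}$. Elsewhere $U=0$. Hence, for every $h$,
\begin{equation}\label{eq:rescale}
U(h,\rho_{t+1})\ge U(h,\rho_t)-\frac p{p-1}\big(\rho_t^{p-1}-\rho_{t+1}^{p-1}\big).
\end{equation}

Fix $t$ and put
\[
x=\frac{h_t-v+\rho_t^p}{\rho_t},\qquad X=\frac{h_{t+1}+\eps_t\delta_t-v+\rho_t^p}{\rho_t},\qquad b=\frac{b_t}{\rho_t}.
\]
By Proposition~\ref{prop:drift}, $m:=\E_tX=x+b$ and $\Var_tX\le b/2$. Also $U(h_{t+1},\rho_t)\ge\psi(X)-\delta_t$.

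If $x<0$, then $\E_t\psi(X)\ge0=\psi(x)$. If $x\ge0$, then $m\ge0$, and for all real $z$,
\[
\psi(z)\ge\psi(m)+\frac{(z-m)-(z-m)^2}{(1+m)^2}.
\]
Indeed, for $z\ge0$ this becomes an identity when $(z-m)^2$ is divided by $1+z$. For $z\le0$ the left side is constant and the right side is increasing. Taking expectations,
\[
\E_t\psi(X)-\psi(x)\ge\frac b{(1+x)(1+m)}-\frac b{2(1+m)^2}\ge\frac b{2(1+x)(1+x+b)} .
\]
When $|h_t-v|\le\rho_t^p$ we have $0\le x\le2$, so the right side is at least $\min\{1,b\}/24$. In all cases, therefore,
\[
\E_tU(h_{t+1},\rho_t)\ge U(h_t,\rho_t)-\delta_t+\tfrac1{24}\min\{1,b\}\,\one\{|h_t-v|\le\rho_t^p\}.
\]
Combine this with \eqref{eq:rescale} and sum over $t$.
\end{proof}

\begin{lemma}[The exact steps are summable]\label{lem:length}
There is $\chi\in(0,1)$, depending only on the game, such that
\begin{equation}\label{eq:min}
\E\sum_t\eta_t\min\big\{g_t^2/\eps_t,\ g_t^\chi\big\}<\infty .
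\end{equation}
In particular, $\E\sum_t\eta_tg_t<\infty$.
\end{lemma}

\begin{proof}
Take $p=\sqrt q\in(1,2)$ and $\chi\in(2-p,1)$. Since $g_t$ is bounded, Lemma~\ref{lem:loj} gives $\dist(h_t,\mathcal V)\le\sigma_t^p$, where $\sigma_t=C_1g_t^p$ for a suitable constant $C_1>0$. Also $g_t^2\le C\sigma_t$.

If $\sigma_t\le\rho_t$, then $\eta_tg_t^2/\rho_t\le C\min\{1,b_t/\rho_t\}$, and $|h_t-v|\le\rho_t^p$ for some $v\in\mathcal V$. Summing Lemma~\ref{lem:occupation} over $\mathcal V$ yields
\begin{equation}\label{eq:scale}
\E\sum_{t\ge t_0}\frac{\eta_tg_t^2}{\rho_t}\,\one\{\sigma_t\le\rho_t\}\le C,
\end{equation}
with the same $C$ for all scales. We split the rounds $t\ge t_0$ into three groups.

\emph{Rounds with $\sigma_t\le2L\eps_t$.} By \eqref{eq:scale} with $\rho_t=2L\eps_t$, the sum of $\eta_tg_t^2/\eps_t$ over these rounds has finite mean.

\emph{Rounds with $2L\eps_t<\sigma_t\le1$.} For an integer $k\ge0$, consider those with $2^{-k-1}<\sigma_t\le2^{-k}$. The scale $\rho_t=\max\{2L\eps_t,2^{-k}\}$ equals $2^{-k}$ in these rounds, so their sum of $\eta_tg_t^2$ has mean at most $C2^{-k}$. They also satisfy $g_t^{\chi-2}\le C2^{k(2-\chi)/p}$. Their sum of $\eta_tg_t^\chi$ thus has mean at most $C2^{-k(1-(2-\chi)/p)}$, which is summable over $k$.

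\emph{Rounds with $\sigma_t>1$.} Here $g_t^\chi\le Cg_t^2$, and \eqref{eq:energy} applies.

This proves \eqref{eq:min}. The last claim follows from $g_t\le\eps_t+g_t^2/\eps_t$, $g_t\le Cg_t^\chi$ and $\sum_t\eta_t\eps_t<\infty$.
\end{proof}

\begin{lemma}[Convergence to equilibrium policies]\label{lem:nash}
Almost surely, $\pi^{(t)}$ converges and its limit is an equilibrium policy.
\end{lemma}

\begin{proof}
Decompose
\begin{equation}\label{eq:split}
\pi^{(t+1)}-\pi^{(t)}=(y^{(t)}-\pi^{(t)})+\E_t\Delta_t+(\Delta_t-\E_t\Delta_t).
\end{equation}
By Lemmas~\ref{lem:step} and~\ref{lem:length}, the first two terms are almost surely absolutely summable. The third is the increment of a martingale that is bounded in $L^2$, because $\sum_t\nu_t<\infty$. So the limit $\pi^{(\infty)}$ exists almost surely.

Fix $(i,s,a)$ and use Lemma~\ref{lem:step}(iii). By \eqref{eq:energy}, $\sum_te_t<\infty$ almost surely. The martingale $M_t=\sum_{k<t}m_k$ has increments bounded above. Stopped when it first exceeds a given integer, it is bounded above and hence converges. So almost surely $M_t$ either converges or is unbounded above, and in both cases $\limsup_tM_t>-\infty$.

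If $\bar A_i^{\pi^{(\infty)}}(s,a)>0$, then $\sum_t\eta_t=\infty$ now gives $\limsup_t\log\pi_i^{(t)}(a|s)=+\infty$, which is impossible. Thus all averaged advantages at $\pi^{(\infty)}$ are nonpositive almost surely.
\end{proof}

\begin{lemma}[Rate]\label{lem:rate}
The bound \eqref{eq:rate} holds with $c=(1-\chi)/(4-2\chi)$.
\end{lemma}

\begin{proof}
All bounds in this proof hold almost surely, with random constants. We use Abel's inequality in the following form: if $w_k>0$ is nonincreasing and $\sum_kx_k/w_k$ converges, then $\sum_{k\ge t}x_k=O(w_t)$.

We first bound $\mathcal E_t=\sum_{k\ge t}\eta_kg_k^2$. The sequence $g_t$ converges, and its limit is $0$ by \eqref{eq:energy}. So $h_t$ converges to some $v\in\mathcal V$, and for large $t$ we have $|h_t-v|=\dist(h_t,\mathcal V)\le Cg_t$. Let $x_k=h_{k+1}-\E_kh_{k+1}$. By Proposition~\ref{prop:drift} and \eqref{eq:energy}, the martingale $\sum_kx_k/\sqrt{\eps_k}$ is bounded in $L^2$. Since $\eps_t\le C/\Gamma_t$,
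\[
\tfrac18\mathcal E_t\le\sum_{k\ge t}b_k=v-h_t+\sum_{k\ge t}\eps_k\delta_k-\sum_{k\ge t}x_k=O\big(g_t+\Gamma_t^{-1/2}\big).
\]
As $\mathcal E_t$ is nonincreasing and $\sum_k\eta_kg_k<\infty$, we get $(\Gamma_t-1)\mathcal E_t\le\sum_{k<t}\eta_k\mathcal E_k=O(\Gamma_t^{1/2})$. Thus $\mathcal E_t=O(\Gamma_t^{-1/2})$.

Let $\tilde R_t=\sum_{k\ge t}\eta_k\eps_k\le R_t+2^{1-t}$, and let $\Lambda<\infty$ be the random sum in \eqref{eq:min}. Apply Cauchy--Schwarz to the rounds in which the minimum in \eqref{eq:min} equals $g_k^2/\eps_k$, and H\"older's inequality to the others. This gives
\[
\sum_{k\ge t}\eta_kg_k\le(\Lambda\tilde R_t)^{1/2}+\Lambda^{\frac1{2-\chi}}\,\mathcal E_t^{\frac{1-\chi}{2-\chi}}=O\big(\tilde R_t^{1/2}+\Gamma_t^{-c}\big),
\]
which bounds the tail sum of the first term in \eqref{eq:split}. The second term has tail $O(\tilde R_t)$. The third has tail $O(\tilde R_t^{\,\omega})$ by Abel's inequality, because
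\[
\sum_k\nu_k\tilde R_k^{-2\omega}\le\sum_k(\tilde R_k-\tilde R_{k+1})\tilde R_k^{-2\omega}\le\int_0^{\tilde R_0}z^{-2\omega}\,dz<\infty .
\]
Finally, $2^{-\omega t}=O(\Gamma_t^{-c})$ since $\Gamma_t\le1+t$.
\end{proof}

Lemmas~\ref{lem:nash} and~\ref{lem:rate}, with the Lipschitz continuity of the Nash gap, prove Theorem~\ref{thm:main}.

\section{Counterexamples}

We now show that the conditions in case (a) and the order of the stepsize cannot be improved.

\subsection{Games with One Active Agent}

\begin{proposition}\label{prop:necessary}
Let $(\eta_t)$ be bounded, and let the agents use the separate episodes of Example~\ref{ex:episodes}. If $\sum_t\eta_t<\infty$ or $\sum_t\eta_t^2/B_t=\infty$, then for every $n$ and $\gamma$ there is an MPG in which, almost surely, \eqref{eq:inpg} does not converge to an equilibrium policy.
\end{proposition}

\begin{proof}
Take one state, two actions for agent $1$, and a common reward that depends only on her action. Let $z_t$ be the logarithm of the ratio of her two probabilities.

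If $\sum_t\eta_t<\infty$, let her actions pay $1$ and $0$. The estimates are bounded, so $z_t$ is bounded and the worse action keeps a probability bounded away from zero.

If $\sum_t\eta_t^2/B_t=\infty$, let both actions pay $1$. Then $z_{t+1}-z_t$ is $2\eta_tH^2$ times an average of $B_t$ independent uniform signs. These increments are independent, centered and uniformly bounded, and their variances have infinite sum. By Kolmogorov's three-series theorem and zero-one law, $z_t$ almost surely has no finite limit. A martingale with bounded increments almost surely either has a finite limit or oscillates between $-\infty$ and $+\infty$. Hence both deterministic policies of agent $1$ are limit points.
\end{proof}

The second game shows that $\sum_t\eta_t^2/B_t<\infty$ is needed for the \emph{policies} to converge. It says nothing about the weaker requirement that the Nash gap tend to zero.

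\subsection{Minority Game}

\begin{proposition}\label{prop:cycle}
For every $n\ge2$ and every $\gamma$ there is an MPG in which exact INPG has a fully supported orbit of period two for every constant stepsize $\eta\ge7(1-\gamma)^2/\sqrt{n-1}$.
\end{proposition}

\begin{proof}
The actions are $\pm1$. At a state $s_0$, the joint action $\ba$ pays agent $i$ the reward $\frac12(1-a_i\sgn X_i)$, where $X_i=\sum_{j\ne i}a_j$ and $\sgn0=0$. It leads to an absorbing state $s_{\ba}$, where the same rewards are paid forever regardless of play. For integers $k$ we have $|k+1|-|k-1|=2\sgn k$. So $\Phi^\pi(s_0)=-\frac H2\E|\sum_ja_j|$ and $\Phi^\pi(s_{\ba})=0$ define a potential.

The policies at the absorbing states never change. If all agents have log-odds $z$ at $s_0$, then one step gives them all log-odds $z-\eta H^2m(z)$, where $m(z)=\E_z\sgn X_1$. The function $m$ is odd, smooth and bounded. H\"older's inequality, with $\E_0X_1^2=n-1$ and $\E_0X_1^4\le3(n-1)^2$, gives
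\[
m'(0)=\tfrac12\E_0|X_1|\ge\tfrac12\sqrt{(n-1)/3}.
\]
Hence $\eta H^2m'(0)\ge7/(2\sqrt3)>2$, and some $z>0$ solves $\eta H^2m(z)=2z$. The dynamics alternate between $z$ and $-z$.
\end{proof}

\section{Conclusion}

For monotone schedules with stepsizes at most $(1-\gamma)^2/(1+\sqrt n)$, we found the exact condition under which INPG with separately sampled advantages converges in every Markov Potential Game. We also showed that this bound on the stepsize has the optimal order.

Our results leave two gaps. For shared episodes we need $\sum_t\eta_t^{3/2}B_t^{-1/2}<\infty$, and reaching the condition of case (a) would require a further idea, since correlated errors and importance weights both break the cancellation behind Proposition~\ref{prop:drift}. Also, our rate is asymptotic, and its exponent $c$ comes from the \L ojasiewicz inequality and is not explicit.

\appendix

\section{Proof of Lemma~\ref{lem:step}}

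In both appendices we fix a round $t$ and drop it from the notation where possible. Let $\zeta=\eta H(\hat Q-\bar Q^\pi)$, so that $\pi^{(t+1)}=T(y,\zeta)$ and $\E_t\zeta=0$. If $B=\infty$, then $\zeta=0$.

\begin{proof}
Let $x$ be a positive probability vector on one action set, and let $u$ satisfy $u\le C$ and $\langle x,u\rangle\ge-C$. Operations on vectors are entrywise. Put $w=e^u-1$ and $\bar w=\langle x,w\rangle$. Then $|w|\le C|u|$ and $0\le w-u\le Cu^2$, and Jensen's inequality gives $1+\bar w\ge1/C$. The vector $x'=T(x,u)$ satisfies $x'-x=x(w-\bar w)/(1+\bar w)$. It follows that
\begin{align}
\norm{x'-x}_1&\le C\langle x,|u|\rangle,\label{eq:t1}\\
\norm{(x'-x)^2/x}_1+\norm{x'-x-x(u-\langle x,u\rangle)}_1&\le C\langle x,u^2\rangle,\label{eq:t2}\\
\log\langle x,e^u\rangle\le\bar w&\le\langle x,u\rangle+C\langle x,u^2\rangle.\label{eq:t3}
\end{align}
We apply these at each pair $(i,s)$. Note that $e^{-1}\pi\le y\le e\pi$, because $\eta H^2\le1$.

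(i) The first bound is \eqref{eq:t1} with $x=\pi$ and $u=\eta H\bar A^\pi$, followed by Cauchy--Schwarz. The advantages are Lipschitz in the policy, so $G(y)\le2eG(\pi)+C\norm{y-\pi}^2\le Cg_t^2$.

(ii) The error $\xi=Z-\bar Q^\pi$ of one sample satisfies $\xi\le K$ and $\pi|\xi|\le K+H$. It is centered, so $\E_t|\xi|\le2K$ and hence $\E_t[\pi\xi^2]\le C$. Averaging $B$ independent copies gives, entrywise,
\[
\zeta\le C,\qquad\pi|\zeta|\le C,\qquad\E_t[\pi\zeta^2]\le C\nu,\qquad\E_t(\pi\zeta)^4\le C\nu^2 .
\]
The same bounds hold with $y$ in place of $\pi$. Take $x=y$ and $u=\zeta$. Then \eqref{eq:t2} and $\E_t\zeta=0$ give the first two claims, and \eqref{eq:t1} gives the third.

(iii) Apply \eqref{eq:t3} with $x=\pi_i(\cdot|s)$ and $u=\eta H\bar A_i^\pi(s,\cdot)+\zeta_{i,s}$. The claim holds with $m_t=\zeta_{i,s,a}-\langle x,\zeta_{i,s}\rangle$ and $e_t=C\langle x,u^2\rangle$.
\end{proof}

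\section{Proof of Proposition~\ref{prop:drift}}

\begin{proof}[Proof in case (a)]
For an array $u$, put $x=T(y,u)$ and define
\[
F(u)=\Phi(x),\qquad\mathbf g(u)=\Big(\sqrt{x_i(a|s)}\,\bar A_i^x(s,a)\Big)_{i,s,a}.
\]
Thus $\norm{\mathbf g(0)}^2=G(y)$ and $\norm{\mathbf g(\zeta)}=g_{t+1}$. Within each simplex, $\partial x(a)/\partial u(a')=x(a)(\one\{a=a'\}-x(a'))$. Hence the derivatives of $F$ up to order four and the first derivatives of $\mathbf g$ are bounded uniformly in $y$ and $u$. By \eqref{eq:derivative}, $\partial F/\partial u_{i,s,a}=d^x(s)x_i(a|s)\bar A_i^x(s,a)$, so
\begin{equation}\label{eq:gradF}
\norm{\nabla F(u)}\le C\norm{\mathbf g(u)}.
\end{equation}

\emph{The mean.} If $u$ is supported on the coordinates of one agent $i$, then \eqref{eq:unilateral} reads
\[
F(u)-F(0)=\sum_{s,a}y_i(a|s)\bar A_i^y(s,a)\cdot\frac{d^{T(y,u)}(s)\,e^{u_{i,s,a}}}{\sum_{a'}y_i(a'|s)e^{u_{i,s,a'}}}.
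\]
The fractions have uniformly bounded second derivatives at $u=0$. So every entry of $\nabla^2F(0)$ whose two indices belong to the same agent has absolute value at most $C\sqrt{G(y)}\le Cg_t$.

Expand $F(\zeta)$ at $0$ to third order, with a fourth-order remainder, and take expectations. The linear term vanishes. By decoupling, only the entries just bounded contribute to the quadratic term, which is therefore at most $C\nu g_t$ in absolute value. The vector $\zeta/\eta$ is an average of $B$ independent bounded centered vectors. Hence its mixed third moments are at most $C\eta^3/B^2$ in absolute value, and $\E_t\norm\zeta^4\le C\eta^4/B^2$. Since $\eta/B\le\eps$,
\[
\E_tF(\zeta)-F(0)\ge-C\eta\eps g_t-C\eta\eps^2\ge-\tfrac14\eta g_t^2-C_0\eta\eps^2
\]
for a constant $C_0$. Define
\[
h_t=\Phi(\pi^{(t)})+\tfrac18\eta_tg_t^2,\qquad\delta_t=(C_0+1)\eta_t\eps_t+\eta_t-\eta_{t+1}.
\]
The sequence $\delta_t$ is nonnegative and summable. Adding the gain from Lemma~\ref{lem:ascent}, we get
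\begin{equation}\label{eq:b}
b_t\ge\tfrac18\eta_tg_t^2+\tfrac18\eta_{t+1}\E_tg_{t+1}^2+\eta_t\eps_t^2+(\eta_t-\eta_{t+1})\eps_t .
\end{equation}

\emph{The variance.} We have $h_{t+1}=\Psi(\zeta)$ with $\Psi=F+\frac18\eta_{t+1}\norm{\mathbf g}^2$. By \eqref{eq:gradF} and the bound on the derivatives of $\mathbf g$, we have $\norm{\nabla\Psi}\le C\norm{\mathbf g}$. Let $\zeta^{[k]}$ be obtained from $\zeta$ by redrawing the $k$-th sample independently. Then $\|\zeta^{[k]}-\zeta\|\le C\eta/B$. As $\mathbf g$ is Lipschitz,
\[
|\Psi(\zeta^{[k]})-\Psi(\zeta)|\le C\,\frac\eta B\,(g_{t+1}+\eps_t).
\]
The Efron--Stein inequality \cite[Theorem~3.1]{BLM} now gives
\begin{equation}\label{eq:es}
\Var_th_{t+1}\le\frac12\sum_{k=1}^B\E_t\big(\Psi(\zeta^{[k]})-\Psi(\zeta)\big)^2\le C\eps_t\big(\eta_t\E_tg_{t+1}^2+\eta_t\eps_t^2\big).
\end{equation}
Moreover, $\E_tg_{t+1}^2\le2G(y)+C\,\E_t\norm\zeta^2\le C(g_t^2+\eps_t)$. Consequently,
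\[
\eta_t\E_tg_{t+1}^2\le\eta_{t+1}\E_tg_{t+1}^2+C\eta_tg_t^2+C(\eta_t-\eta_{t+1})\eps_t .
\]
By \eqref{eq:b}, the right side of \eqref{eq:es} is thus at most $C\eps_tb_t$.
\end{proof}

\begin{proof}[Proof in case (b)]
Here $\nu\le\eta\eps^2$. By \eqref{eq:derivative},
\[
\Phi(\pi^{(t+1)})-\Phi(y)=\sum_{i,s,a}d^y(s)\bar A_i^y(s,a)\,\Delta_{i,s,a}+O(\norm\Delta^2).
\]
By Lemma~\ref{lem:step}, the conditional mean of this difference is at least $-C_0\eta\eps^2$ for a constant $C_0$. By Cauchy--Schwarz and the same lemma, its conditional second moment is at most $C\nu g_t^2+C\nu^2$. Take $h_t=\Phi(\pi^{(t)})$ and $\delta_t=(C_0+1)\eta_t\eps_t$. Lemma~\ref{lem:ascent} gives $b_t\ge\frac12\eta_tg_t^2+\eta_t\eps_t^2$, and therefore $\Var_th_{t+1}\le C\nu g_t^2+C\nu^2\le C\eps_tb_t$.
\end{proof}

\end{document}
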